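# On Learning Causal Structures from Continuous Data without Any Smoothness or Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take the problem of learning the Markov equivalence class of a causal Bayesian network from non-experimental data, assuming only that the data have a density. For categorical variables, Lin and Zhang (2020) showed that convergence to the truth is achievable almost everywhere, and that the best achievable mode of convergence forces success in every faithful network. They expected this to extend to other kinds of variables. Conditional independence given a continuous variable has since been shown to admit no consistent test, which suggests instead that nothing of the sort is achievable. We show that neither expectation is right. If all variables are continuous, an explicit method converges to the truth on an open dense set of networks, even with arbitrary hidden confounders, and in no network does it report a false adjacency in the limit. It finds adjacencies without conditioning on anything. But every method that converges almost everywhere must fail in some faithful networks with positive polynomial densities. So the design practice that is mandatory for categorical variables is ruled out for continuous ones. Finally, if discrete and continuous variables are both present, almost everywhere convergence is unachievable. More exactly, whether two variables are adjacent can be learned almost everywhere if and only if both are continuous or all the others are discrete.

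## 1. Introduction

Imagine that we observe a causal system without intervening on it, and want to learn its structure up to Markov equivalence. Two inequivalent structures can generate one distribution, so every learning method fails somewhere. The standard design practice is to confine the failures to networks that violate the faithfulness condition (Spirtes, Glymour, and Scheines, 2000).

Lin and Zhang (2020) justified that practice without assuming faithfulness. They asked that a method converge to the truth

- $(a)$ almost everywhere, that is, outside a set that is nowhere dense in total variation;
- $(b)$ on a maximal domain;
- $(c)$ locally uniformly wherever it converges.

For categorical variables they proved that these demands can be met together, and that any method meeting them converges in every faithful network. They closed by suggesting that this should generalize to variables of many kinds, perhaps with meager sets in place of nowhere dense ones. That prospect was their main reason for understanding "almost everywhere" topologically.

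Later work points in two directions. Boeken, Forré, and Mooij (2024) proved that faithfulness is open and dense in total variation for arbitrary variables. They also obtained consistent causal discovery on an open dense set, but within regular classes: conditional exponential families, and bounded equicontinuous conditional densities.

Outside such classes the news has been bad. No test of conditional independence given a continuous variable has both uniform level and nontrivial power (Shah and Peters, 2020). No test is even pointwise consistent. Boeken, Skapinakis, Genin, and Mooij (2026) proved this for finite-precision tests, and Sutherland (2026) proved it for all tests, even when the densities are bounded. Sutherland also gives a pointwise valid test that is consistent whenever the dependence exceeds a fixed threshold, but such alternatives are not dense.

Two questions therefore remain. *Can causal structure be learned almost everywhere with no regularity assumption at all? If so, does doing so require the standard design practice?* This paper answers both, for any system of at least three variables, with or without hidden confounders.

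| Variables | Almost everywhere convergence | Faithful networks |
|---|---|---|
| All categorical, none hidden (Lin and Zhang) | Achievable, together with $(b)$ and $(c)$ | That joint mode must secure them all |
| All continuous (theorem 1) | Achievable, but with neither $(b)$ nor $(c)$ | Some must be sacrificed |
| Some discrete, some continuous (theorem 2) | Unachievable, even up to a meager set | |

The positive entry in the second row is the main contribution. It rests on a mark of direct dependence that has no categorical counterpart. If two continuous variables are independent given *some* set of other variables, their joint distribution must give certain fine-grained sets nearly their fair share of probability. If they are adjacent, an arbitrarily small perturbation can empty such a set, and the deficit survives all sufficiently small further perturbations.

Sections 2 and 3 give the definitions. The main result is stated and discussed in section 4 and strengthened in section 5. Section 6 proves the inequality just described, and the appendices contain the remaining proofs. Terms being defined appear in **boldface**.

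## 2. Review of Standard Definitions

Let $\mathcal V$ be a set of $K\ge 3$ variables. Each is either **discrete**, with finitely or countably many values (at least two), or **continuous**, with values in $[0,1]$. Real-valued variables reduce to the latter case by a fixed monotone change of scale.

Equip each continuous range with Lebesgue measure and each discrete range with a probability measure of full support. Let $\lambda$ be the product measure, and let $\mathcal D$ be the set of all probability densities with respect to $\lambda$. Densities are written $p,q$ and their distributions $P,Q$. Marginal and conditional densities are indicated by their arguments, as in $p(x,s)$ and $p(x\mid s)$. Integrals are taken against $\lambda$ or its marginals. The symbol $\|\cdot\|$ denotes the $L^1$ norm, so $\|p-q\|$ is twice the total variation distance.

A **statement** has the form $X\perp Y\mid S$, where $X,Y$ are distinct variables and $S\subseteq\mathcal V\setminus\{X,Y\}$. Write $\mathcal I(p)$ for the set of statements true of $p$. A **causal Bayesian network** (CBN) is a directed acyclic graph (DAG) with a Markov kernel for each variable given its parents. We treat two versions of the learning problem together.

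1. *Without hidden variables.* A **structure** $G$ is a DAG on $\mathcal V$, and $\mathcal D_G$ is the set of densities generated by CBNs on $G$.

2. *With hidden variables.* A structure $G$ is a maximal ancestral graph (MAG) on $\mathcal V$ without undirected edges (Richardson and Spirtes, 2002). Let $D$ be a DAG on $\mathcal V$ and finitely many hidden variables with standard Borel ranges. In the MAG of $D$, two observed variables are adjacent if no set of observed variables d-separates them. The edge is $X\to Y$ if $X$ is an ancestor of $Y$ in $D$, and $X\leftrightarrow Y$ if neither is an ancestor of the other. Now $\mathcal D_G$ is the set of densities that arise as the observed margin of some CBN whose DAG has MAG $G$.

In both versions, $\mathcal I(G)$ is the set of statements about $\mathcal V$ entailed by d-separation. It depends only on $G$, and $\mathcal I(G)\subseteq\mathcal I(p)$ for all $p\in\mathcal D_G$. Two variables $X,Y$ are nonadjacent exactly when some statement $X\perp Y\mid S$ belongs to $\mathcal I(G)$. The set of adjacent pairs is the **skeleton**. Structures $G,G'$ are **Markov equivalent** if $\mathcal I(G)=\mathcal I(G')$.

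A **causal state** is a pair $(G,p)$ with $p\in\mathcal D_G$. It is **faithful** if $\mathcal I(p)=\mathcal I(G)$. A **learning method** maps each finite IID sample from $p$, measurably, to a hypothesis about $G$. In the **equivalence problem**, the hypotheses are the Markov equivalence classes. In the **adjacency problem** for $X$ and $Y$, they are "adjacent" and "nonadjacent".

## 3. Key Definitions: Modes of Convergence

The state space carries Lin and Zhang's topology: it is the disjoint union of the spaces $\mathcal D_G$, each with the total variation metric. Thus a small perturbation changes the density and leaves the structure fixed.

A method **converges** in a state if its error probability there tends to $0$ as the sample size $n$ grows. Those states form its **domain**, and the others are **sacrificed**. Call the method **stable** at a state if its error probability tends to $0$ uniformly on some neighborhood of that state. Lin and Zhang's modes are as follows.

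- $(a)$ **Almost everywhere:** the sacrificed states form a nowhere dense set.
- $(b)$ **Maximal domain:** no method has a strictly larger domain.
- $(c)$ **Adherent local uniformity:** the method is stable at every state in its domain.

We add a stronger and a weaker form of $(a)$.

- $(a^+)$ The method is stable at a dense set of states.
- $(a^-)$ The sacrificed states form a meager set, that is, a countable union of nowhere dense sets.

The states at which a method is stable form an open set, so $(a^+)\Rightarrow(a)\Rightarrow(a^-)$. Our possibility results are proved for $(a^+)$ and our impossibility results for $(a^-)$.

## 4. Main Result & Discussion

**Theorem 1.** *Suppose that all variables in $\mathcal V$ are continuous. For the equivalence problem, with or without hidden variables, we have:*

1. *Some method achieves $(a^+)$. Moreover, in every causal state, faithful or not, the probability that this method reports a false adjacency tends to $0$, uniformly on a neighborhood of the state.*

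2. *Every method that achieves $(a^-)$ sacrifices faithful states. More precisely, fix variables $X,Y$ and $\varepsilon>0$. There are an integer $n_0$ and a nonempty set of continuous densities, open among those in the supremum norm, with the following property. Each density in the set is strictly positive and faithful to a complete DAG, yet for all $n\ge n_0$ the method declares $X$ and $Y$ nonadjacent with probability at least $1-\varepsilon$.*

3. *No method achieves $(a^-)$ together with $(b)$, and no method achieves $(a^-)$ together with $(c)$.*

Clause 1 is proved in appendix A, and clauses 2 and 3 in appendix B.

Clause 1 says that the untestability of conditional independence can be confined to a nowhere dense set. It needs no smoothness, no upper or lower bound on the density, no faithfulness, and no bound on the number of hidden variables.

Clause 2 states the price. By the Weierstrass theorem, the sacrificed set contains a nonempty open set of polynomial densities of degree at most $d$, for every large $d$. It therefore has positive Lebesgue measure in each of those finite-dimensional families. For categorical variables, the measure-theoretic argument for faithfulness (Spirtes et al., 2000; Meek, 1995) and the topological argument recommend the same methods. For continuous variables, no method satisfies both recommendations.

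The proof of clause 2 also gives a converse reading. Suppose that a method converges in every faithful state with a positive polynomial density. Then, for the DAG obtained from a complete DAG by deleting the edge between its last two vertices, the method converges only on a meager set of densities.

Clause 2 is the part closest to earlier work. Sutherland (2026) shows that a test valid at every null distribution is inconsistent at some alternative, which can be taken smooth. Here validity is assumed only on a nonmeager set of nulls, and the conclusion is an open set of failures.

Clause 3 shows that there is no longer a single best combination of $(a)$, $(b)$, and $(c)$. The method that always answers "complete graph" achieves $(b)$ and $(c)$, because every density forms a state with a complete DAG. So the maximal achievable combinations are $(a)$ alone and $(b)+(c)$. The first excludes the standard design practice, and the second does not require it.

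The theorem has limits. It assumes that the observed variables have a joint density. With hidden variables, it counts two networks as close when they have the same MAG and close observed densities, even if their hidden parts differ. The method of clause 1 is explicit, but it is not a practical proposal: with our unoptimized constants it reports no edge until $n\ge 2^{80K}$. By clause 2, moreover, no redesign could make it reliable on all smooth faithful networks. Someone who cares about those networks may reasonably give up $(a)$. But that is a preference for regular distributions, and it cannot be derived from these modes of convergence.

## 5. Main Result Strengthened

Almost everywhere convergence is achievable when all variables are categorical and when all are continuous. One might expect mixed systems to be no harder. The next theorem determines, edge by edge, what happens for every combination of kinds.

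**Theorem 2.** *Let each variable in $\mathcal V$ be discrete or continuous. With or without hidden variables, we have:*

1. *If $X$ and $Y$ are both continuous, or if all the other observed variables are discrete, then $(a^+)$ is achievable for the adjacency problem for $X$ and $Y$. In every other case, not even $(a^-)$ is achievable.*

2. *If the observed variables are all continuous or all discrete, then $(a^+)$ is achievable for the equivalence problem. In every other case, not even $(a^-)$ is achievable.*

For example, adding one binary treatment variable to a system of continuous measurements destroys almost everywhere learnability.

Here is the reason. A continuous variable $Z$ can carry a hidden signal in its low-order digits, and so explain away a small amount of dependence between $X$ and $Y$. This works whenever the true density contains a conditionally independent part of nearly full mass. If $X$ is discrete, every density close to conditional independence contains such a part. If $X$ and $Y$ are both continuous, almost none does, because of the holes constructed in the next section.

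The same proofs give a dichotomy for hypothesis testing.

**Corollary 3.** *Let $Z$ be the vector of all variables other than $X$ and $Y$, and suppose that it has a continuous coordinate. There is a test of $X\perp Y\mid Z$ whose error probability tends to $0$ at every null density and on an open dense set of alternatives if and only if $X$ and $Y$ are both continuous.*

## 6. Proof of an Important Lemma

Fix $k\ge1$ and put $N=2^k$. Identify strings of $k$ bits with the elements of the field $\mathbb F_N$. For $x\in[0,1]$, cut the binary digits in places $k+1,\dots,10k$ into nine blocks $x_0,\dots,x_8\in\mathbb F_N$. Define the $k$th **hole** by

$$H_k=\{(x,y): x_0+y_0+x_1y_1+\dots+x_8y_8=0\}.$$

This is a symmetric union of dyadic squares of side $2^{-10k}$. For each $x$, its section occupies exactly the fraction $1/N$ of every dyadic interval of length $2^{-k}$, since the equation determines $y_0$.

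The following estimate is a standard form of Lindsey's lemma, familiar from communication complexity (Chor and Goldreich, 1988).

**Lemma 4.** *For $f,g\in L^2[0,1]$,*

$$\left|\iint_{H_k}f(x)g(y)-\frac1N\int f\int g\right|\le N^{-4}\|f\|_2\|g\|_2 .$$

*Proof.* The indicator of $H_k$ is the average of $\psi(x_0)\psi(y_0)\psi\big(\sum_{i=1}^8x_iy_i\big)$ over the $N$ additive characters $\psi$ of $\mathbb F_N$. The trivial character contributes $N^{-1}\int f\int g$.

For any other $\psi$, the $N^8\times N^8$ matrix with entries $\psi\big(\sum_{i=1}^8 x_iy_i\big)$ has orthogonal rows of length $N^4$. As an integral operator for the uniform probability measure, it therefore has norm $N^{-4}$. Multiplying $f$ by $\psi(x_0)$ and taking the conditional expectation given $x_1,\dots,x_8$ does not increase the $L^2$ norm, and likewise for $g$. So each of the $N-1$ nontrivial characters contributes at most $N^{-5}\|f\|_2\|g\|_2$ in absolute value. ∎

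For continuous variables $X,Y$ and $p\in\mathcal D$, let $P(H_k)$ be the probability that $(X,Y)\in H_k$, and put

$$\tau_k(p)=\int(p-2^k)_+,\qquad c_k(p)=2^kP(H_k)+2\tau_k(p).$$

Both quantities are continuous in $p$. The tail term $\tau_k$ is $1$-Lipschitz, and $\tau_k(p)$ decreases to $0$ as $k\to\infty$.

**Lemma 5 (The Hole Lemma).** *If $X$ and $Y$ are continuous and $p$ satisfies $X\perp Y\mid S$ for some $S$, then $c_k(p)\ge1-3\cdot2^{-k}$ for every $k$.*

*Proof.* Truncate the two conditional densities:

$$f_s(x)=\min\{p(x\mid s),N^2\},\qquad g_s(y)=\min\{p(y\mid s),N^2\}.$$

Let $\alpha(s)=1-\int f_s$ and $\beta(s)=1-\int g_s$ be the masses lost. We have $\|f_s\|_2,\|g_s\|_2\le N$. By conditional independence and lemma 4,

$$N\,P(H_k\mid s)\ \ge\ N\iint_{H_k}f_s(x)g_s(y)\ \ge\ 1-\alpha(s)-\beta(s)-\frac1N. \tag{1}$$

It remains to bound the average loss,

$$\int\alpha(s)p(s)=\iint\big(p(x,s)-N^2p(s)\big)_+ .$$

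The values of $s$ with $p(s)<1/N$ contribute at most $1/N$. For the other values, the integrand is at most $(p(x,s)-N)_+$, whose integral is at most $\tau_k(p)$ by Jensen's inequality. The same bounds hold for $\beta$. Averaging (1) over $s$ gives $NP(H_k)\ge1-3/N-2\tau_k(p)$. ∎

The conclusion does not mention $S$. So a single value $c_k(p)<1/2$ with $k\ge4$ refutes every statement $X\perp Y\mid S$ at once, and thereby certifies that $X$ and $Y$ are adjacent.

The tail term is what makes the certificate usable. Without it, the inequality would hold only from some unknown scale onward. With it, the inequality holds at every scale, and the data reveal which scales are informative. Appendix A shows that almost every true adjacency has a certificate, and that sampling error does not produce false ones in the limit.

## 7. Closing: Some Questions Left Open

Theorem 2 settles every adjacency problem in a mixed system, but it does not identify all the features of such a system that can be learned almost everywhere. A graphical description of them would be the mixed-variable counterpart of Markov equivalence.

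A second question concerns hidden variables. If states are distinguished by their full hidden DAG, the topology is finer, and we do not know whether clause 1 of theorem 1 survives. We have also left aside distributions without a density.

The last question is foundational. By clause 2 of theorem 1, smallness in total variation and smallness in finite-dimensional families issue incompatible demands. An assumption-free defense of the standard practice for continuous data needs a reason to prefer some notion of smallness other than the first.

## Appendix A. Proof of the Existence Results

### A.1 Graphical Preliminaries

We use two published facts.

First, $S$ d-separates $X$ from $Y$ in a DAG if and only if it separates them in the moral graph of the ancestors of $\{X,Y\}\cup S$ (Lauritzen et al., 1990). Here each vertex counts as its own ancestor, and the moral graph makes a clique of each **family**, that is, of each vertex together with its parents.

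Second, two MAGs with the same skeleton are Markov equivalent if and only if they agree on the collider status of the middle vertex of every unshielded triple, and of the distinguished vertex of every path that is discriminating in both (Spirtes and Richardson, 1997). In either configuration the endpoints are nonadjacent. The vertex in question lies in no set separating the endpoints if it is a collider, and in every such set otherwise (see Ali, Richardson, and Spirtes, 2009). DAGs are a special case.

**Lemma 6.** *If $G$ and $G'$ have the same skeleton and $\mathcal I(G')\subseteq\mathcal I(G)$, then they are Markov equivalent.*

*Proof.* For each configuration just described, choose a set separating the endpoints in $G'$. It also separates them in $G$. Whether it contains the vertex in question determines the collider status in both graphs. ∎

**Lemma 7.** *Let $X$ and $Y$ be adjacent in the MAG of a DAG $D$. If $X$ is an ancestor of $Y$, adding $X\to Y$ to $D$ leaves the MAG unchanged. If neither is an ancestor of the other, adding a new parentless hidden variable $U$ with children $X$ and $Y$ leaves the MAG unchanged.*

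*Proof.* Neither operation changes ancestry among the old vertices, so it suffices to check that separation by observed sets is unchanged.

The observed ancestors of $\{X,Y\}$ other than $X,Y$ do not d-separate them. So the moral graph of the ancestors of $\{X,Y\}$ contains a path $\pi$ from $X$ to $Y$ whose interior vertices are all hidden. In that graph, an endpoint that is not an ancestor of the other endpoint has only its parents as neighbors.

In the first case, we may assume that $X\to Y$ is new. Then the vertex of $\pi$ next to $Y$ is a hidden parent of $Y$. The moral graph of an ancestral set changes only if the set contains $Y$, in which case it contains $\pi$. The new edges join $X$ to the family of $Y$. Using $\pi$, each can be replaced by an old path with hidden interior.

In the second case, the interior of $\pi$ begins at a hidden parent of $X$ and ends at a hidden parent of $Y$. The only new moral edges join $U$ to the families of those among $X,Y$ that lie in the ancestral set. Two neighbors of $U$ in one family are already adjacent. Two neighbors in different families are joined through the interior of $\pi$.

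So in neither case does a new connection arise that avoids a given observed set. ∎

### A.2 Topological Preliminaries

At **resolution** $r$, the **cells** of a continuous variable are the $2^r$ dyadic intervals. The cells of a discrete variable are its first $2^r-1$ values, taken singly, and the set of remaining values, if any. Cells of several variables are products of these. Let $A_rp$ be the average of $p$ on each cell. The operator $A_r$ is an $L^1$ contraction, and $A_rp\to p$ by martingale convergence.

A **step network** is a CBN in which every hidden variable has finite range and, for some $r$,

- each kernel depends on observed parents only through their cells at resolution $r$;
- the kernel of each observed variable has a density that is constant on its cells at resolution $r$.

**Lemma 8.** *If a CBN has observed density $p$, then step networks on the same DAG have observed densities arbitrarily close to $p$.*

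*Proof.* Modify the kernels in reverse topological order. When we reach a variable $W$, its children already depend on it only through a finite partition, which consists of cells if $W$ is observed.

If $W$ is hidden, replace it by the index of its part. If $W$ is observed, choose a finer resolution and redraw $W$ from the reference measure within its cell. This does not affect the other variables. It replaces the observed density by its cell averages in the coordinate $W$, a change that is arbitrarily small at high resolution.

The kernel of $W$ is now a measurable map from parent values to a finite-dimensional simplex. By martingale convergence, this map can be approximated in $L^1$ of the parents' distribution by a simplex-valued map that is constant on the boxes of a product of finite partitions, with cells used for the observed parents. The joint distribution changes by at most the approximation error.

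The observed margin still has a density. Indeed, the earlier observed variables keep their original joint distribution, and the kernels of all processed observed variables have bounded densities. So the induction continues, and it ends after finitely many arbitrarily small changes. ∎

For a statement $\sigma=(X\perp Y\mid S)$, put

$$\delta_\sigma(p)=\|p(x,y,s)-p(x,s)p(y\mid s)\|.$$

This vanishes exactly when $\sigma$ holds. It is continuous in $p$, because

$$\|p(x,s)p(y\mid s)-q(x,s)q(y\mid s)\|\le\|p-q\|+\|q(s)p(y\mid s)-q(y,s)\|\le3\|p-q\|.$$

In particular, each statement defines a closed set, a special case of a theorem of Lauritzen (2024).

The next lemma adapts a theorem of Boeken, Forré, and Mooij (2024), and their interpolation argument, to our spaces.

**Lemma 9.** *The faithful states form an open dense set.*

*Proof.* There are finitely many statements, and violating a statement is an open condition. So it suffices to show that, for $\sigma\notin\mathcal I(G)$, the densities violating $\sigma$ are dense in $\mathcal D_G$. By lemma 8, start from a step network on a DAG $D$ with structure $G$.

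Since $\sigma$ is not a d-separation of $D$, some CBN on $D$ with binary variables violates it (Meek, 1995; see also Boeken et al., 2024, lemma 2). Turn that CBN into a step network as follows. Code each observed bit by the two cells at resolution $1$. Code each hidden bit by a two-part partition of the variable's range, enlarging the range if necessary. Draw the value independently within the chosen part.

Now mix the two networks kernel by kernel, with weights $1-t$ and $t$. The result is a step network whose cell probabilities are polynomials in $t$. It satisfies $\sigma$ only if certain polynomials in $t$ vanish, and one of them is nonzero at $t=1$. Hence it violates $\sigma$ for all small $t>0$. ∎

**Lemma 10.** *Let $X$ and $Y$ be continuous and adjacent in $G$. The densities $q$ such that $c_k(q)<1/2$ for some $k\ge4$ form an open dense subset of $\mathcal D_G$.*

*Proof.* Openness follows from the continuity of each $c_k$. For density, let $p$ come from a step network of resolution $r$ with structure $G$. For $k\ge\max\{r,4\}$, we have $P(H_k)=2^{-k}$. Put

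$$q_k=\frac{p\cdot\mathbf 1\{(x,y)\notin H_k\}}{1-2^{-k}}.$$

Then $\|q_k-p\|=2^{1-k}$ and $Q_k(H_k)=0$. Since $p$ is bounded and $q_k\le2p$, we have $c_k(q_k)=0$ for all large $k$.

It remains to show that $q_k\in\mathcal D_G$. By symmetry, and by lemma 7 if there are hidden variables, there are two cases.

Suppose that the DAG contains $X\to Y$. Multiply the kernel of $Y$ by $\mathbf 1\{(x,y)\notin H_k\}/(1-2^{-k})$. This is still a kernel, because each section of $H_k$ takes the fraction $2^{-k}$ of every cell. The new network generates $q_k$.

Suppose instead that $X$ and $Y$ have a new hidden parent $U$. Let $U$ be uniform on the pairs of $9k$-digit strings that violate the equation defining $H_k$. Generate $X$ and $Y$ as before, and then overwrite their digits in places $k+1,\dots,10k$ with the two strings. In the step network those digits were uniform, independent of everything else, and unused by any kernel. So the new network again generates $q_k$. ∎

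### A.3 Statistical Preliminaries

Let $r_n$ be the largest integer with $2^{Kr_n}\le\sqrt n$, and let $\hat p_n$ be the histogram density of the sample at resolution $r_n$. If the sample comes from $q$, then by Cauchy–Schwarz,

$$\mathbb E\|\hat p_n-A_{r_n}q\|\le\sum_{\text{cells }C}\sqrt{Q(C)/n}\le n^{-1/4}.$$

Call the sample **typical for $q$** if $\|\hat p_n-A_{r_n}q\|\le n^{-1/8}$. By Markov's inequality, this has probability at least $1-n^{-1/8}$ under $q$, whatever $q$ is. For such a sample and any density $p$,

$$\|\hat p_n-p\|\le n^{-1/8}+\|q-p\|+\|A_{r_n}p-p\|. \tag{2}$$

Say that a property of the sample holds **eventually near** $(G,p)$ if there are $\eta>0$ and $n_0$ such that it holds whenever $n\ge n_0$ and the sample is typical for some $q\in\mathcal D_G$ with $\|q-p\|<\eta$.

Three observations will be used. A method that is correct eventually near a state is stable there. Finitely many properties that hold eventually near a state do so jointly. By (2), $\hat p_n$ lies in any prescribed neighborhood of $p$ eventually near $(G,p)$.

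**Proposition 11.** *Suppose that $X$ and $Y$ are both continuous, or that all other observed variables are discrete. There is a test of their adjacency that is correct eventually near every state in which they are nonadjacent, and eventually near every state in an open dense subset of those in which they are adjacent.*

*Proof.* **Case 1: both are continuous.** Declare $X$ and $Y$ adjacent if and only if

$$c_k(\hat p_n)<\tfrac12\quad\text{for some }k\text{ with }4\le k\le r_n/10.$$

If they are adjacent and $p$ lies in the open dense set of lemma 10, then $c_k(p)<1/2$ for some fixed $k\ge4$. The claim follows from (2) and the continuity of $c_k$.

Suppose that they are nonadjacent in $G$. By lemma 5, $c_k(q)\ge13/16$ for all $q\in\mathcal D_G$ and all $k\ge4$. Given $p\in\mathcal D_G$, choose $k_0\ge4$ with $\tau_{k_0}(p)<1/32$.

For each of the finitely many $k$ with $4\le k<k_0$, continuity and (2) give $c_k(\hat p_n)>1/2$ eventually near $(G,p)$.

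Now let $k_0\le k\le r_n/10$, and let the sample be typical for some $q\in\mathcal D_G$ with $\|q-p\|<1/32$. Then $\tau_k(q)\le\tau_{k_0}(q)<1/16$. The hole $H_k$ is a union of cells at resolution $r_n$, so $q$ and $A_{r_n}q$ give it the same mass. Also $2^k\le n^{1/60}$. Therefore

$$c_k(\hat p_n)\ \ge\ 2^kQ(H_k)-2^kn^{-1/8}\ \ge\ \tfrac{13}{16}-\tfrac18-n^{1/60-1/8}.$$

For large $n$, this exceeds $1/2$ simultaneously for all such $k$ and $q$.

**Case 2: all other observed variables are discrete.** Here Lin and Zhang's statistic suffices. For $S\subseteq\mathcal V\setminus\{X,Y\}$, put

$$L_r^S(p)=\sum_{a,b,s}\big|P(a,b,s)P(s)-P(a,s)P(b,s)\big|.$$

At resolution $r$, the indices $a$ and $b$ range over the cells of $X$ and $Y$, and $s$ ranges over those cells of $S$ that are single points. For empty $S$, there is one such point.

By the triangle inequality, $L_r^S$ is $4$-Lipschitz in $p$ and nondecreasing in $r$. It satisfies $L_r^S(A_rp)=L_r^S(p)$. Since cells generate the Borel sets, it vanishes for all $r$ exactly when $X\perp Y\mid S$.

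Declare $X$ and $Y$ adjacent if and only if $L_{r_n}^S(\hat p_n)>4n^{-1/8}$ for every $S$. If they are nonadjacent, this inequality fails for a separating set on every typical sample. If they are adjacent and $(G,p)$ is faithful, choose $r$ with $L_r^S(p)>0$ for all $S$. Eventually near $(G,p)$,

$$L_{r_n}^S(\hat p_n)\ge L_r^S(\hat p_n)>\tfrac12L_r^S(p)>4n^{-1/8}.$$

Lemma 9 completes the proof. ∎

### A.4 Construction of the Learning Method

Suppose that the observed variables are all continuous or all discrete, so that proposition 11 applies to every pair.

**Step 1.** Estimate the skeleton by running the test of proposition 11 on each pair.

**Step 2.** Among the structures $G'$ with that skeleton, choose one that minimizes $\sum_{\sigma\in\mathcal I(G')}\delta_\sigma(\hat p_n)$, breaking ties in a fixed order. Output its Markov equivalence class.

Step 2 is well defined because every undirected graph has an acyclic orientation. By proposition 11, the output contains no false adjacency eventually near any state.

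Now let $(G,p)$ be faithful, and suppose that it lies in the open dense set of proposition 11 for every adjacent pair. By lemma 9, these states form an open dense set. Eventually near such a state, step 1 returns the skeleton of $G$.

Evaluated at $p$, the score in step 2 is zero for the structures equivalent to $G$. By faithfulness and lemma 6, it is positive for every other structure with that skeleton. The scores are continuous, so by (2), step 2 is correct eventually near $(G,p)$. Hence the method achieves $(a^+)$.

This proves clause 1 of theorem 1. Together with proposition 11, it also proves the positive halves of theorem 2.

## Appendix B. Proof of the Impossibility Results

Fix $X$ and $Y$. Let $Z$ be the vector of all other observed variables, and assume that it has a continuous coordinate $Z_1$. Let $G^+$ be a complete DAG in which $X$ and $Y$ come last, and let $G^-$ be $G^+$ without the edge between them.

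Call a function **split** if it has the form $f(x,z)h(y,z)$ with $f,h\ge0$. Let $\mathcal N$ be the set of split densities, which are those satisfying $X\perp Y\mid Z$. With or without hidden variables,

$$\mathcal D_{G^+}=\mathcal D,\qquad\mathcal D_{G^-}=\mathcal N.$$

Both are closed in $L^1$, so Baire's theorem applies to them. Both are open pieces of the state space. Hence a method achieving $(a^-)$ converges on a dense, nonmeager subset of each. Note also that every nonnegative function that is constant on the cells at some resolution is a finite sum of split functions.

### B.1 Hiding a Label in a Continuous Variable

Let $q=q_0+\dots+q_m$ be a density, with each $q_j\ge0$, and put $w_j(z)=q_j(z)/q(z)$. Values with $q(z)=0$ can be ignored. To sample from $q$, one may draw $z$, then a label $j$ with probability $w_j(z)$, and then $(x,y)$ from $q_j$ conditioned on $z$.

A **labeling** of a measurable set $A$ of values of $Z$ is a measurable choice of a label $\ell(z)$ with $w_{\ell(z)}(z)>0$, for $z\in A$. It defines a density $q^\ell$, equal to $q_{\ell(z)}(x,y,z)/w_{\ell(z)}(z)$ for $z\in A$ and to $q$ elsewhere. This density has the same $Z$-margin as $q$. If every $q_j$ is split over $A$, then so is $q^\ell$.

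The next lemma is a version of the hiding argument of Shah and Peters (2020). Its proof uses a collision bound, as in Kim et al. (2022). It also resembles the elimination of randomization in Dvoretzky, Wald, and Wolfowitz (1951).

**Lemma 12.** *Let $\gamma>0$, and let $E_1,\dots,E_d$ be events concerning samples of sizes $n_1,\dots,n_d$. Some labeling $\ell$ of $A$ satisfies*

$$\big|(Q^\ell)^{n_i}(E_i)-Q^{n_i}(E_i)\big|<\gamma\ \text{ for all }i,\qquad Q\big(Z\in A,\ \ell(Z)\ne0\big)<1-\int q_0+\gamma.$$

*Proof.* Divide the range of $Z_1$ into $J$ equal intervals, and give each an independent uniform seed in $[0,1)$. Set $\ell(z)=j$ when the seed of the interval containing $z_1$ falls in $\big[\sum_{i<j}w_i(z),\sum_{i\le j}w_i(z)\big)$. Let $\rho_J$ be the probability that two independent draws of $Z_1$ land in one interval. Since $Z_1$ has a density, $\rho_J\to0$.

Given $n$ values of $Z$ in distinct intervals, the labels of those in $A$ are independent and have the correct distributions. Hence, averaging over the seeds,

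$$\big|\mathbb E\,(Q^\ell)^n(E)-Q^n(E)\big|\le\binom n2\rho_J$$

for every event $E$. Applying this also to $E\times E$, with sample size $2n$, shows that the variance of $(Q^\ell)^n(E)$ tends to $0$. So $(Q^\ell)^n(E)\to Q^n(E)$ in probability as $J\to\infty$.

The quantity $Q(Z\in A,\ \ell(Z)\ne0)$ has mean at most $1-\int q_0$. It is a sum of independent terms, each bounded by the mass of one interval, so its variance is at most $\rho_J$. For large $J$, all the required inequalities therefore hold together with positive probability. ∎

The following lemma replaces Lin and Zhang's sacrifice lemma. Category arguments in testing go back at least to Dembo and Peres (1994), and Sutherland (2026) uses both category and the insertion of dependent components of small mass.

**Lemma 13.** *Let $E_n$ be the event that a given method, at sample size $n$, declares $X$ and $Y$ nonadjacent. Suppose that $P^n(E_n)\to1$ for all densities in a nonmeager subset of $\mathcal N$. Then for every $\varepsilon>0$ there are $p\in\mathcal N$, $\eta>0$, and $n_0$ with the following property. If a density $q$ satisfies $q\ge g$ for some split $g$ with $\|g-p\|<\eta$, then $Q^n(E_n)\ge1-\varepsilon$ for all $n\ge n_0$.*

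*Proof.* The sets

$$F_m=\{q\in\mathcal D: Q^n(E_n)\ge1-\varepsilon\text{ for all }n\ge m\}$$

are closed, and they cover a nonmeager subset of $\mathcal N$. So some $F_{n_0}$ contains a ball of $\mathcal N$. Call its center $p$ and its radius $4\eta$.

Let $q$ and $g$ be as stated. Then $1-\int g<\eta$. Since $F_{n_0}$ is closed, it suffices to treat the densities $g+A_r(q-g)$. So we may assume that $q=q_0+\dots+q_m$, where $q_0=g$ and every term is split.

Fix $n\ge n_0$. Apply lemma 12 to $E_n$, with $A$ the whole range of $Z$ and with $\gamma$ so small that $Q(\ell(Z)\ne0)<\eta$. Then $q^\ell\in\mathcal N$. Wherever $\ell(z)=0$ we have $q^\ell\ge g$, and so $\int(g-q^\ell)_+<\eta$. It follows that

$$\|q^\ell-g\|=\Big(1-\int g\Big)+2\int(g-q^\ell)_+<3\eta.$$

Thus $\|q^\ell-p\|<4\eta$, so $q^\ell\in F_{n_0}$ and $Q^n(E_n)\ge1-\varepsilon-\gamma$. Let $\gamma\to0$. ∎

### B.2 Proof of Clause 2 of Theorem 1

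A method achieving $(a^-)$ satisfies the hypothesis of lemma 13, which is all that we use. Take $p$, $\eta$, and $n_0$ from that lemma.

By lemma 8 applied to $G^-$, the density $p$ is within $\eta/2$ of a split density with bounded factors. Approximate the factors in $L^2$ by nonnegative continuous functions, and scale down slightly. This gives a continuous split $g$ with $\|g-p\|<\eta$ and $\int g<1$.

Consider the continuous densities $q$ such that $q>g$ everywhere and $\mathcal I(q)=\varnothing$. They are strictly positive and faithful to $G^+$. They form an open set in the supremum norm, and lemma 13 applies to each of them. It remains to find one.

The density $u_0=g+1-\int g$ exceeds $g$ everywhere. By lemma 9 and the density of continuous functions in $L^1$, some continuous density $u_1$ has $\mathcal I(u_1)=\varnothing$. Put $u_t=(1-t)u_0+tu_1$. For each statement $X'\perp Y'\mid S$, there is a point at which

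$$u_t(x',y',s)\,u_t(s)-u_t(x',s)\,u_t(y',s)$$

is a nonzero polynomial in $t$. By continuity of the densities, a nonzero value at one point refutes the statement. So $u_t$ has the required properties for all small $t>0$. ∎

### B.3 Proof of Clause 3 of Theorem 1

**Maximality.** Let a method achieve $(a^-)$, and take $q$ from clause 2 with $\varepsilon=1/2$. The method sacrifices $(G^+,q)$. Modify it to output the class of $G^+$ whenever the sample is typical for $q$.

Under $q$, the modification applies with probability tending to $1$. Its output is then correct in every state with density $q$, because $\mathcal I(q)=\varnothing$. Under any $p\ne q$, it applies with probability tending to $0$, since $\hat p_n\to p$ in probability and $A_{r_n}q\to q$. So the domain strictly grows, and $(b)$ fails.

**Local uniformity.** Suppose, for a contradiction, that a method achieves $(a^-)$ and $(c)$. Let $O$ be the set of densities $u$ such that it converges in $(G^+,u)$. Then $O$ is nonempty and open.

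The set $O$ is disjoint from $\mathcal N$, by Lin and Zhang's sacrifice argument. Otherwise $O\cap\mathcal N$ would be a nonempty open subset of $\mathcal N$. It would then contain a density under which the method converges both to the class of $G^+$ and to the class of $G^-$.

We now move within $O$ all the way to $\mathcal N$, using an ordering of the kind found in Ekeland's (1974) variational principle. Let $e(u)\in\ell^\infty$ be the sequence of error probabilities in $(G^+,u)$. Each coordinate of $e$ is continuous in $u$, and $u\in O$ exactly when $e(u)$ tends to $0$. Choose $q\in O$ constant on the cells at some resolution, and write it as a finite sum of split functions.

Consider the pairs $(t,u)\in[0,1]\times O$ such that $u$ has the same $Z$-margin as $q$, is split over $\{z_1\le t\}$, and equals $q$ over $\{z_1>t\}$. The pair $(0,q)$ is one. Order these pairs by declaring $(t,u)\preceq(t',u')$ when

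$$t\le t',\qquad u'=u\text{ over }\{z_1\le t\},\qquad\|e(u')-e(u)\|_\infty\le t'-t.$$

*Every chain has an upper bound.* If a nonempty chain has no greatest element, choose a cofinal sequence $(t_i,u_i)$ with $t_i\uparrow t$. Let $u$ equal $u_i$ over $\{z_1\le t_i\}$ for each $i$, and equal $q$ over $\{z_1\ge t\}$. Then $u$ has the same $Z$-margin as $q$, is split over $\{z_1\le t\}$ up to a null set, and satisfies

$$\|u-u_i\|\le2Q(t_i<Z_1\le t)\to0.$$

The sequence $e(u_i)$ is Cauchy in $\ell^\infty$ and converges coordinatewise to $e(u)$. So $\|e(u)-e(u_i)\|_\infty\le t-t_i$. A uniform limit of sequences tending to $0$ also tends to $0$. Hence $u\in O$, and $(t,u)$ is an upper bound.

*A maximal pair has $t=1$.* Suppose that $t<1$. By $(c)$, convergence is uniform on some ball around $u$. Choose $t'\in(t,1]$ so close to $t$ that the ball contains every density that differs from $u$ only over $A=\{t<z_1\le t'\}$. Choose $n_1$ such that, throughout the ball, the error probability is at most $t'-t$ for all $n\ge n_1$.

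Over $A$, the density $u$ equals $q$, and so is a finite sum of split functions. Extend this decomposition by assigning all of $u$ outside $A$ to the first term. Lemma 12 gives a density $u'=u^\ell$ that is split over $A$ and satisfies $|e_n(u')-e_n(u)|<t'-t$ for all $n<n_1$.

This $u'$ lies in the ball, so $u'\in O$. For $n\ge n_1$, both error probabilities lie in $[0,t'-t]$. Therefore $(t,u)\prec(t',u')$, and $(t,u)$ is not maximal.

By Zorn's lemma, there is a pair $(1,u)$. Then $u\in O\cap\mathcal N$, a contradiction. ∎

### B.4 Completion of Theorem 2 and Corollary 3

In the remaining cases of clause 1 of theorem 2, some coordinate of $Z$ is continuous, and one of the pair, say $X$, is discrete. Suppose that a method for their adjacency problem achieves $(a^-)$. Take $p$ and $\eta$ from lemma 13 with $\varepsilon=1/2$. We show that the lemma applies to every density $q$ sufficiently close to $p$.

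Write $P(x\mid z)$ and $Q(x\mid y,z)$ for conditional probabilities of the discrete variable $X$. By monotone convergence, there is $\kappa>0$ with

$$\int p(z)\sum_x\big(P(x\mid z)-\kappa\big)_+>1-\eta/2.$$

Let $B$ be the set of $(y,z)$ for which $\sum_x|Q(x\mid y,z)-P(x\mid z)|\le\kappa$. With $\lambda_X$ the reference measure of $X$, put

$$g(x,y,z)=\frac{\big(P(x\mid z)-\kappa\big)_+}{\lambda_X(\{x\})}\;q(y,z)\,\mathbf 1_B(y,z).$$

Then $g$ is split and $g\le q$. Since $p=p(x\mid z)\,p(y,z)$, Markov's inequality gives

$$Q(B^c)\le\kappa^{-1}\|q-p(x\mid z)\,q(y,z)\|\le2\kappa^{-1}\|q-p\|.$$

Hence $\int g>1-\eta/2-(1+2/\kappa)\|q-p\|$, and

$$\|g-p\|\le\Big(1-\int g\Big)+\|q-p\|<\eta/2+(2+2/\kappa)\|q-p\|.$$

This is less than $\eta$ for all $q$ in a ball around $p$. By lemma 13, the method sacrifices $(G^+,q)$ for all those $q$. A ball in $\mathcal D$ is not meager, which contradicts $(a^-)$. This completes clause 1.

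For clause 2, suppose that both kinds of variables occur. Choose $X$ discrete, $Z_1$ continuous, and $Y$ any third variable. A method achieving $(a^-)$ for the equivalence problem would yield one for the adjacency problem for $X$ and $Y$, contrary to clause 1.

For corollary 3, suppose first that $X$ and $Y$ are continuous. Reject independence when the first test in proposition 11 declares them adjacent. By that proposition, applied to $G^-$ and $G^+$, the test is consistent on all of $\mathcal N$ and on a set of alternatives that is open and dense in $\mathcal D$.

If instead $X$ or $Y$ is discrete, the argument above shows that any test consistent on $\mathcal N$ eventually accepts with probability at least $1/2$ throughout some ball in $\mathcal D$. By lemma 9, that ball contains a nonempty open set of alternatives. ∎
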